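# A Short Proof of the Characterization of Belief Propagation for the Maximum-Weight Independent Set Problem

Claude

*Autonomous unpublished manuscript*

Belief propagation (BP) is a message-passing heuristic that is exact on trees but can fail on graphs with cycles. We consider BP-MWIS, the max-product algorithm of Sanghavi, Shah, and Willsky (*IEEE Trans. Inform. Theory*, 2009) for the maximum-weight independent set (MWIS) problem, with simultaneous updates and neutral initial messages.

Cornelissen and Manthey (*Theoret. Comput. Sci.*, 2018) determined the connected graphs on which BP-MWIS converges to the optimum for every choice of node weights with a unique MWIS: they are the bipartite graphs with at most one cycle. We give a short, self-contained proof that uses neither computation trees nor theorems about the LP relaxation. For every other connected graph, a single formula gives positive integer weights for which the MWIS is unique and every node changes its estimate in every iteration.

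## 1 Introduction

Belief propagation (BP), which goes back to Pearl [8], tries to find a most likely state of a graphical model by passing messages along its edges. On graphs with cycles, the resulting estimates may be wrong or may never settle. Combinatorial optimization problems are one of the few settings in which this behavior can be analyzed exactly. Examples are weighted matchings [1], minimum-cost flows [6], and packing and covering problems [4].

Sanghavi et al. [10] studied BP for the maximum-weight independent set (MWIS) problem. We call their algorithm BP-MWIS. They proved that it fails whenever the LP relaxation has a fractional optimum. Cornelissen and Manthey [3, Theorems 3.1–3.3] then obtained the following characterization.

> *On a connected graph $G$, BP-MWIS converges to the correct solution for all node weights with a unique MWIS if and only if $G$ has no odd cycle and at most one even cycle.*

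Their proof is the only earlier one that we know. It establishes convergence by an exchange argument on computation trees, with separate treatments of long and short alternating paths and of three kinds of nodes. For the converse, it uses three different weight constructions. One of these relies on the LP theorem of Sanghavi et al., and each of the other two needs an induction over a computation tree. (Their paper also contains a counterexample for minimum spanning trees. That is a separate result, which we do not treat.)

In this paper, we prove the characterization directly from the update rule. The idea is to orient the edges of $G$. If $G$ has at most one cycle, all out-degrees can be made at most 1. On a bipartite graph, the fixed-point messages that follow this orientation then certify optimality. If $G$ has a cycle, all out-degrees can be made at least 1. Given an odd cycle or a second cycle, this orientation yields a gap between even and odd iterations that never closes. The latter argument proves slightly more than the characterization requires, namely that the estimates of all nodes oscillate.

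Several ingredients are known. Weiss [11] and Weiss and Freeman [12] showed that max-product fixed points without ties are optimal on graphs with a single cycle. Lemma 3.2 is a version of this fact that also excludes ties, which do occur in general single-cycle models [2]. The comparison of the two messages on an edge in its proof comes from Sanghavi et al. [10, proof of Theorem 4.1], who also point out the resemblance between messages and dual LP variables. Gamarnik et al. [5] used the monotonicity of the twice-iterated recursion. Combining two consecutive iterations is the double-cover view of Ruozzi and Tatikonda [9]; see also [1]. For matchings, Kang and Liu [7] construct two extremal fixed points on a bipartite graph and show that both are optimal, which is also the outline of Section 3.1. Distinct subset sums are already used to force uniqueness in [3], and the orientation itself is folklore. Our contribution is the use of the orientation for the certificate (4) and for the invariant (7). None of the cited results is assumed in our proofs.

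Section 1.1 defines the MWIS problem, and Section 2 describes the algorithm. Section 3 contains the proof.

Throughout, $G=(V,E)$ is a finite simple graph, and $N(u)$ is the set of neighbors of $u$. As in [3], we take $G$ to be connected, since both the problem and the algorithm split over components. We write $t_+=\max\{t,0\}$, and $f(S)=\sum_{u\in S}f(u)$ for a function $f$ on $V$ and a set $S\subseteq V$. Vectors are compared coordinatewise.

### 1.1 Maximum-Weight Independent Set Problem

Let $w\colon V\to\mathbb R$ be node weights. A set $S\subseteq V$ is *independent* if no two of its nodes are adjacent. An *MWIS* is an independent set $S$ that maximizes $w(S)$. The graph $G$ has no odd cycle if and only if it is *bipartite*, that is, $V$ splits into two independent sets. We call these sets the *sides* of $G$.

## 2 Belief Propagation

In this section we recall BP-MWIS and put it in the additive form used by Sanghavi et al. [10].

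### 2.1 Messages and Estimates

In iteration $k$, each node $u$ sends two positive numbers $m^k_{u\to v}(0)$ and $m^k_{u\to v}(1)$ to each neighbor $v$. All of them equal 1 for $k=0$, and they are updated simultaneously by

$$
m^{k+1}_{u\to v}(x_v)=\max_{x_u\in\{0,1\},\;x_u+x_v\le 1}\; e^{w(u)x_u}\prod_{z\in N(u)\setminus\{v\}}m^k_{z\to u}(x_u).
$$

The *belief* of $u$ in the value $x\in\{0,1\}$ is $e^{w(u)x}\prod_{z\in N(u)}m^k_{z\to u}(x)$. The *estimate* $x^k_u$ is the value with the larger belief, or '?' in case of a tie. (In [3], the iteration index of the beliefs is shifted by one, which does not affect convergence.)

BP-MWIS *converges* if all estimates are eventually constant. If the MWIS $I$ is unique, it *converges to the correct solution* if eventually $x^k_u=1$ for all $u\in I$ and $x^k_u=0$ for all $u\notin I$.

### 2.2 The Additive Form

Let $\gamma^k_{u\to v}=\log\bigl(m^k_{u\to v}(0)/m^k_{u\to v}(1)\bigr)$. From now on, we call these numbers the messages. Dividing the update for $x_v=0$ by the update for $x_v=1$, we obtain $\gamma^0=0$ and $\gamma^{k+1}=F(\gamma^k)$, where

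$$
F(\gamma)_{u\to v}=\Bigl(w(u)-\sum_{z\in N(u)\setminus\{v\}}\gamma_{z\to u}\Bigr)_+ . \tag{1}
$$

We also define

$$
b_u(\gamma)=w(u)-\sum_{z\in N(u)}\gamma_{z\to u}. \tag{2}
$$

Then $b_u(\gamma^k)$ is the logarithm of the ratio of the beliefs of $u$ in 1 and in 0. Hence $x^k_u=1$ if $b_u(\gamma^k)>0$, and $x^k_u=0$ if $b_u(\gamma^k)<0$.

## 3 Convergence of BP-MWIS

In Section 3.1 we treat bipartite graphs with at most one cycle, and in Section 3.2 we treat all other graphs. Theorems 3.3 and 3.4 together give the characterization. Both use the following orientation.

**Lemma 3.1.** *The edges of a connected graph $G$ can be oriented such that the following holds.*

- *If $G$ has at most one cycle, then every out-degree is at most 1.*
- *If $G$ has at least one cycle, then every out-degree is at least 1.*
- *If $G$ has at least two cycles, then some out-degree is at least 2.*

*Proof.* Let $T$ be a spanning tree. Then $G$ has zero, one, or several cycles according to whether zero, one, or several edges lie outside $T$. Orient the edges outside $T$ arbitrarily. As the root, choose the tail of one of them, or any node if there are none. Now orient $T$ towards the root. This gives every node except the root exactly one outgoing tree edge, and the three claims follow. □

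### 3.1 Graphs for Which BP-MWIS Converges

We first show that every fixed point of $F$ gives the correct estimates. Then we assemble fixed points from the limits of the even and the odd iterations.

**Lemma 3.2.** *Let $G$ be connected and bipartite with at most one cycle, and let $w$ be real weights with a unique MWIS $I$. If $F(\gamma)=\gamma$, then $b_u(\gamma)>0$ for all $u\in I$ and $b_u(\gamma)<0$ for all $u\notin I$.*

*Proof.* We write $b_u=b_u(\gamma)$. For a side $A$ of $G$, let

$$
S=\{u\in V\mid b_u>0\}\cup\{u\in A\mid b_u=0\}.
$$

It suffices to show that $S$ is an MWIS. Indeed, then $S=I$ for both choices of $A$, so no $b_u$ is zero and $I=\{u\mid b_u>0\}$.

Consider an edge $(u,v)$, named such that $\gamma_{u\to v}\ge\gamma_{v\to u}$. By (1) and (2), we have $\gamma_{u\to v}=(b_u+\gamma_{v\to u})_+$ and $\gamma_{v\to u}=(b_v+\gamma_{u\to v})_+$. Therefore:

- if $\gamma_{u\to v}>\gamma_{v\to u}$, then $b_u>0>b_v$;
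- if $\gamma_{u\to v}=\gamma_{v\to u}>0$, then $b_u=b_v=0$;
- if $\gamma_{u\to v}=\gamma_{v\to u}=0$, then $b_u,b_v\le 0$.

Exactly one of $u$ and $v$ lies in $A$. Thus $S$ is independent, and it contains an endpoint of every edge that carries a positive message.

Orient $G$ with all out-degrees at most 1, and let $N^-(u)$ be the set of in-neighbors of $u$. We set $y(u)=\gamma_{u\to v}$ if $u$ has an out-neighbor $v$, and $y(u)=(b_u)_+$ otherwise. By (1) and (2), in both cases $y(u)=\bigl(w(u)-y(N^-(u))\bigr)_+$. Hence

$$
w(u)\le y(u)+y(N^-(u)). \tag{3}
$$

Equality holds for $u\in S$, because then $w(u)-y(N^-(u))\ge b_u\ge 0$.

Now let $J$ be any independent set. Summing (3) over $J$ gives

$$
w(J)\le\sum_{u\in J}\bigl(y(u)+y(N^-(u))\bigr)\le y(V). \tag{4}
$$

For the second inequality, note that the sum counts $y(z)\ge0$ once if $J$ contains $z$ or the out-neighbor of $z$ (it cannot contain both), and otherwise not at all.

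For $J=S$, the first inequality in (4) is tight, since (3) is tight on $S$. The second is tight as well, since every positive $y(z)$ is counted: either it is a positive message on the edge leaving $z$, and this edge has an endpoint in $S$, or it equals $b_z$, and then $z\in S$. So $w(S)=y(V)$, and $S$ is an MWIS by (4). □

**Theorem 3.3.** *Let $G$ be a connected graph with no odd cycle and at most one even cycle. For all real node weights with a unique MWIS, BP-MWIS converges to the correct solution.*

*Proof.* The map $F$ is continuous and reverses order, so $F\circ F$ preserves order. Since $\gamma^0=0\le\gamma^2$, we get $\gamma^0\le\gamma^2\le\gamma^4\le\cdots$. Moreover, $0\le\gamma^k_{u\to v}\le w(u)_+$ for all $k$. Hence $\gamma^{2k}$ tends to a limit $\alpha$. By continuity, $\gamma^{2k+1}$ tends to $\beta=F(\alpha)$, and $F(\beta)=\alpha$.

Fix a node $u$, and let $A$ be its side. Let $\gamma$ agree with $\alpha$ on the messages entering $A$ and with $\beta$ on the messages leaving $A$. By (1), $F$ computes the leaving messages from the entering ones alone, and vice versa. Thus $F(\gamma)=\gamma$.

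By Lemma 3.2, the number $b_u(\alpha)=b_u(\gamma)$ is positive if $u$ is in the MWIS and negative otherwise. Exchanging $\alpha$ and $\beta$ shows the same for $b_u(\beta)$. These two numbers are the limits of $b_u(\gamma^k)$ along even and odd $k$, so $x^k_u$ is correct for all large $k$. □

### 3.2 Graphs for Which BP-MWIS Does Not Converge

Suppose that every edge has a positive label and that the weight of each node is the sum of the labels around it. Then sending each label in both directions is a fixed point of $F$ at which all beliefs are tied. We show that the messages jump back and forth across these labels. To make the MWIS unique, we use powers of two as labels and add one unit of weight to at most one node.

**Theorem 3.4.** *Let $G$ be a connected graph with an odd cycle or with at least two cycles. There are positive integer node weights such that the MWIS is unique and, for every node $u$, we have $x^k_u=1$ for all even $k$ and $x^k_u=0$ for all odd $k$. In particular, BP-MWIS does not converge.*

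*Proof.* Orient $G$ as in Lemma 3.1. For adjacent nodes $u$ and $v$, let $c_{uv}=1$ if their edge points from $u$ to $v$, and let $c_{uv}=0$ otherwise. If $G$ has at least two cycles, let $r\colon V\to\{0,1\}$ be the indicator function of one node of out-degree at least 2. Otherwise, let $r=0$. Then

$$
c_{uv}+c_{vu}=1\qquad\text{and}\qquad\sum_{z\in N(u)}c_{uz}\ge 1+r(u). \tag{5}
$$

Label the edges with the numbers $2,4,\ldots,2^{|E|}$ in any order, and let $a_{uv}=a_{vu}$ be the label of $(u,v)$. We define

$$
w(u)=r(u)+\sum_{z\in N(u)}a_{uz}. \tag{6}
$$

*Uniqueness.* For an independent set $S$, the binary digits of $w(S)$ determine both $r(S)$ and the set of edges that have an endpoint in $S$. Suppose that two independent sets $S\ne S'$ have the same weight. Then they meet the same edges. So all neighbors of a node in $S\setminus S'$ lie in $S'\setminus S$, and vice versa. Since $G$ is connected, $S$ and $S'$ partition $V$. Thus $G$ has no odd cycle, and by assumption it has at least two cycles. But then $r(S)+r(S')=r(V)=1$, which contradicts $r(S)=r(S')$. Hence the MWIS is unique.

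*Oscillation.* We show by induction on $k$ that, for all $u\in V$ and $z\in N(u)$,

$$
\gamma^k_{z\to u}\le a_{uz}-c_{uz}\quad\text{for even }k,\qquad
\gamma^k_{z\to u}\ge a_{uz}+c_{uz}\quad\text{for odd }k. \tag{7}
$$

This holds for $k=0$, since $\gamma^0=0$. Assume that it holds for $k$, and let $v\in N(u)$. By (1) and (6), we have $\gamma^{k+1}_{u\to v}=(a_{uv}+\Delta)_+$, where

$$
\Delta=r(u)+\sum_{z\in N(u)\setminus\{v\}}\bigl(a_{uz}-\gamma^k_{z\to u}\bigr).
$$

By (5), we have $\sum_{z\in N(u)\setminus\{v\}}c_{uz}\ge c_{vu}+r(u)$. Together with (7), this gives $\Delta\ge c_{vu}$ for even $k$ and $\Delta\le-c_{vu}$ for odd $k$. In the first case, $\gamma^{k+1}_{u\to v}\ge a_{vu}+c_{vu}$. In the second case, $\gamma^{k+1}_{u\to v}\le(a_{vu}-c_{vu})_+=a_{vu}-c_{vu}$. This completes the induction.

Finally, (2) and (6) give

$$
b_u(\gamma^k)=r(u)+\sum_{z\in N(u)}\bigl(a_{uz}-\gamma^k_{z\to u}\bigr).
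$$

By (5) and (7), this is at least $1$ for even $k$ and at most $-1$ for odd $k$. □

## 4 Concluding Remarks

We have derived both directions of the characterization of Cornelissen and Manthey from the recursion (1) and one orientation of the graph. The final inequalities between beliefs are strict in both theorems, so the result does not depend on how ties are broken.

The original proof also yields an explicit bound on the number of iterations in terms of the gap between the two best independent sets, although this bound is not part of the theorem. Our limit argument gives no such bound for general real weights, but it does for weights in $\{0,1,\ldots,W\}$. In the setting of Theorem 3.3, the entries of $\gamma^{2k}$ then sum to an integer that is at most $2|E|W\le 2|V|W$. This sum increases strictly until $\gamma^{2k}=\alpha$. Hence all estimates are correct from iteration $4|V|W$ on.

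## References

[1] Mohsen Bayati, Christian Borgs, Jennifer Chayes, and Riccardo Zecchina. Belief propagation for weighted b-matchings on arbitrary graphs and its relation to linear programs with integer solutions. *SIAM Journal on Discrete Mathematics*, 25(2):989–1011, 2011.

[2] Erel Cohen, Ben Rachmut, Omer Lev, and Roie Zivan. Separate but equal: Equality in belief propagation for single-cycle graphs. *Artificial Intelligence*, 338:104243, 2025.

[3] Kamiel Cornelissen and Bodo Manthey. Belief propagation for the maximum-weight independent set and minimum spanning tree problems. *Theoretical Computer Science*, 738:53–64, 2018.

[4] Guy Even and Nissim Halabi. Analysis of the min-sum algorithm for packing and covering problems via linear programming. arXiv:1302.3518, 2013.

[5] David Gamarnik, Tomasz Nowicki, and Grzegorz Swirszcz. Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method. *Random Structures & Algorithms*, 28(1):76–106, 2006.

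[6] David Gamarnik, Devavrat Shah, and Yehua Wei. Belief propagation for min-cost network flow: Convergence and correctness. *Operations Research*, 60(2):410–428, 2012.

[7] Mihyun Kang and Mike Liu. Disordered monomer-dimer ground states on bipartite graphs. arXiv:2612.23299, 2026.

[8] Judea Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference.* Morgan Kaufmann, 1988.

[9] Nicholas Ruozzi and Sekhar Tatikonda. Message-passing algorithms for quadratic minimization. arXiv:1212.0171, 2012.

[10] Sujay Sanghavi, Devavrat Shah, and Alan S. Willsky. Message passing for maximum weight independent set. *IEEE Transactions on Information Theory*, 55(11):4822–4834, 2009. Theorem numbers refer to arXiv:0807.5091.

[11] Yair Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12(1):1–41, 2000.

[12] Yair Weiss and William T. Freeman. On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Transactions on Information Theory*, 47(2):736–744, 2001.
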